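# The exact logarithmic regret of bandits with many optimal arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic bandit whose arms come from an unknown reservoir of distributions on $[0,1]$. A proportion $p^*$ of the arms is optimal, and the others are worse by at least $\Delta$. The learner knows only the horizon $T$ and a number $p\le p^*$. De Heide, Cheshire, Ménard and Carpentier bounded the regret by $O(\log T\log(1/\Delta)/(p\Delta))$, with a worst-case lower bound $\Omega(\log T/(p\Delta))$.

We determine the optimal regret to first order on every reservoir $\rho$. One algorithm has regret $(C(\rho,p)+o(1))\log T$ on all of them, and no consistent algorithm has a smaller constant on any of them. The constant is the value of a stopping problem for a single arm. For $p\le1/4$, its worst case over reservoirs with gap $\Delta$ is $(1+O(\sqrt\Delta))\frac{1-p}{2p\Delta}$, and we compute it in closed form for symmetric two-type Bernoulli reservoirs. We also bound it by an entropy of the distribution of the gaps, and give conditions under which this bound is tight.

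## 1 Introduction

With finitely many arms, the problem-dependent regret of a stochastic bandit is known exactly to first order. It is $\log T$ times the constant of Lai and Robbins [18]. That constant is a sum over the sub-optimal arms, so it says nothing when there are infinitely many of them.

De Heide et al. [8] showed that logarithmic regret remains possible if a known proportion of the arms is optimal. They left two questions about the regret. The first is whether the factor $\log(1/\Delta)$ between their bounds can be removed. The second is how the regret depends on all the gaps and their frequencies.

We find the analogue of the Lai–Robbins constant for this model and show that it is attained. This answers both questions for a fixed reservoir as $T\to\infty$.

### 1.1 Setting

An arm is a distribution $\nu$ on $[0,1]$, with mean $\mu_\nu$. A *reservoir* $\rho$ is a Borel probability measure on the set of arms. All spaces of measures carry the weak topology. We write:

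- $\mu^*=\mu^*(\rho)$ for the essential supremum of $\mu_\nu$, and $\Delta_\nu=\mu^*-\mu_\nu$;
- $p^*=\rho(\Delta_\nu=0)$;
- $\Delta$ for the essential infimum of the positive gaps, with $\Delta=1$ if $p^*=1$.

For $p\in(0,1)$, the class $\mathfrak B_p$ consists of all reservoirs with $p^*\ge p$ and $\Delta>0$. There may be infinitely many types of arms, and optimal arms may have different distributions.

Arms $\nu_1,\nu_2,\dots$ are drawn independently from $\rho$, and the successive pulls of arm $a$ return i.i.d. rewards $X_{a,1},X_{a,2},\dots\sim\nu_a$. In each of $T$ rounds the learner pulls an old or a new arm and sees only the reward. It may randomize, and it knows $T$ and $p$. If arm $a$ has gap $\Delta_a$ and is pulled $N_a$ times, the regret is $R(T)=\sum_a\Delta_aN_a$. An algorithm is *consistent on* $\mathfrak B_p$ if $\mathbb E_\rho R(T)=o(T^\epsilon)$ for all $\rho\in\mathfrak B_p$ and $\epsilon>0$.

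**Screening rules.** Consider one arm $\nu\sim\rho$ with rewards $X_1,X_2,\dots$. A *rule* $h$ is a sequence of Borel functions $h_k:[0,1]^k\to[0,1]$ with $h_0=1$ and $h_{k+1}(x_{1:k+1})\le h_k(x_{1:k})$. With $U$ independent and uniform on $(0,1)$, the rule discards the arm at time
$$\tau=\inf\{k\ge1:U>h_k(X_{1:k})\}\in\{1,2,\dots,\infty\}.$$
Thus $h_k$ is the conditional probability that $\tau>k$. Let $P^h_\rho$ be the law of the *record* $X_{1:\tau}$, a finite or infinite sequence.

The set of alternatives to $\rho$ is $\mathrm{Alt}(\rho)=\{\rho'\in\mathfrak B_p:\mu^*(\rho')>\mu^*(\rho)\}$. The cost and the information of a rule are
$$r(h)=\sum_{k\ge0}\mathbb E_\rho[\Delta_\nu h_k]=\mathbb E_\rho[\Delta_\nu\tau],\qquad I(h)=\inf_{\rho'\in\mathrm{Alt}(\rho)}\mathrm{KL}(P^h_\rho,P^h_{\rho'}),$$
where $0\cdot\infty=0$. For $\mu^*<1$ we define
$$C(\rho,p)=\inf\Big\{\frac{r(h)}{I(h)}:\ r(h)<\infty,\ I(h)>0\Big\}.\tag{1}$$
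For $\mu^*=1$ there is no alternative, and we set $C(\rho,p)=0$.

**Notation.** The letter $c$ denotes positive universal constants that may change between occurrences. We write $\mathrm{kl}$ for the Bernoulli divergence and $\ell(x)=\log\log(e^e/x)$. We use $\mathrm{KL}(P,Q)=\int\log\frac{dP}{dQ}\,dP$ also when $Q$ is only a finite measure, with value $+\infty$ unless $P\ll Q$. It is non-increasing in $Q$.

### 1.2 Contributions

**Cumulative regret.** Theorems 1 and 2 give an algorithm with
$$\lim_{T\to\infty}\frac{\mathbb E_\rho R(T)}{\log T}=C(\rho,p)\qquad\text{for every }\rho\in\mathfrak B_p,$$
and show that no consistent algorithm does better on any reservoir.

The main difficulty is that the learner must rule out better arms whose advantage is arbitrarily small. A rule that almost surely stops has $I(h)=0$, so the behaviour of an algorithm at a finite horizon never gives a feasible point of (1). For the lower bound we extract a rule as a limit over horizons. For the upper bound we cut the rule at a finite depth and pass the surviving arms to a UCB strategy. A test then certifies that some survivor is optimal and will not be abandoned.

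**The value of the constant.** Theorems 4 and 5 give, for $p\le1/4$ and $\Delta<1$,
$$\frac{1-p}{2p\Delta}\ \le\ \sup_{\rho\in\mathfrak B_p\text{ with gap }\Delta}C(\rho,p)\ \le\ (1+2\sqrt\Delta)^2\,\frac{1-p}{2p\Delta}.\tag{2}$$
So the leading term has no factor $\log(1/\Delta)$, and its numerical constant is identified as $\Delta\to0$. Theorems 4 and 6 describe the dependence on the whole distribution of the gaps.

### 1.3 Related work

**Finitely many arms.** Exact constants go back to [18, 3], and Graves and Lai [12] expressed them as variational problems in structured models. Our sequence of estimating, planning, testing and falling back on a safe strategy follows [19, 9]. Those papers have finitely many decisions, each using one round. Here a decision is a stopping rule, and the useful ones may run forever.

**Many optimal arms.** The closest work is [8]. To our knowledge, its bounds are the best problem-dependent ones for $\mathfrak B_p$. Gap-free rates are studied in [21, 14, 15]. In particular, [15] finds the minimax order $(K-A)\sqrt{T/(KA)}$ for $K$ arms of which $A$ are optimal.

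Kalvit and Zeevi [16, 17] obtain logarithmic regret when the number of types is known instead of $p$. Theorem 2 of [17] is a lower bound of $(1-p^*)^2\Delta/p^*$ on the coefficient of $\log T$, for policies that query the reservoir non-adaptively. Our lower bound allows adaptive queries and is attained.

**Other reservoir problems.** Applying a stopping rule to one arm after another is a classical idea. It gives sharp constants for polynomial regret when the best mean is known [1, 2, 4], and it underlies the search for a biased coin [5, 20]. Gong and Sellke [11] find a sharp constant for fixed-budget pure exploration. The entropy in Section 3 is modelled on the gap entropy that Chen and Li [6] introduced for best-arm identification; see also [7].

## 2 Cumulative regret

We begin with the algorithm and its guarantee. The matching lower bound follows, together with a consequence for learners that do not know $p$.

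### 2.1 Upper bound

The algorithm has three ingredients.

**An index strategy.** Given a finite set of arms, $\mathrm{UCB}(\eta)$ ignores all earlier observations and pulls each arm once. It then always pulls an arm maximizing
$$\hat\mu_{a,N}+b_\eta(N),\qquad b_\eta(N)=\sqrt{\frac{\log(1/\eta)+2\log\log_2(4N)}{N}},$$
where $N$ is the number of times it has pulled $a$ and $\hat\mu_{a,N}$ is the mean of those rewards. Using a confidence level much larger than $1/T$ is the idea behind Sampling UCB [8]. The form of the bonus is that of lil'UCB [13].

**Rules on a grid.** Let $G_n=\{0,1/n,\dots,1\}$ and $[x]=\lfloor nx\rfloor/n$, applied coordinatewise. Let $\mathcal H_n$ be the finite set of non-increasing sequences $g=(g_0=1,g_1,\dots,g_n)$ with $g_k:G_n^k\to G_n$.

To *screen* an arm with $g$, draw a uniform $U$ and discard the arm after the first pull $k\le n$ with $U>g_k([X_{1:k}])$. If there is no such $k$, the arm is *kept* after $n$ pulls. The record consists of the rounded rewards and the label "kept" or "discarded". It lies in a set $\mathcal Z_n$ of size $S_n=\sum_{k=1}^n(n+1)^k+(n+1)^n$. We write $P^g_\rho$ for its law, and
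$$r(g)=\sum_{k<n}\mathbb E_\rho\big[\Delta_\nu\, g_k([X_{1:k}])\big]$$
for the expected regret of screening one arm.

Set $M=\lceil(\log T)^{1/3}\rceil$, and let $n$ be the largest integer $n\ge16$ with $S_n^9\le M$, if one exists. Put $S=S_n$, $B=\log\log n$ and $\eta=1/(2B)$.

**A test statistic.** Let $\mathcal K$ be the compact set of triples $\kappa=(m,\alpha,\beta)$, where $m\in[0,1]$ and $\alpha,\beta$ are reservoirs with $\alpha(\mu_\nu=m)=\beta(\mu_\nu\le m)=1$. Every $\rho\in\mathfrak B_p$ equals $p\alpha+(1-p)\beta$ for some $\kappa_\rho=(\mu^*,\alpha,\beta)\in\mathcal K$: take for $\alpha$ the law $\rho$ conditioned on optimality. For $z\in\mathcal Z_n$ and a probability $P$ on $\mathcal Z_n$, define
$$\bar Q^g_\kappa(z)=p\,\eta^{\mathbf 1\{z\text{ is kept}\}}P^g_\alpha(z)+(1-p)P^g_\beta(z)+S^{-2},\qquad \Phi_g(P)=\inf_{\kappa\in\mathcal K}\mathrm{KL}(P,\bar Q^g_\kappa).$$
A large value of $\Phi_g$ means that the records are hard to explain unless some kept arm is optimal and will be recognized by $\mathrm{UCB}(\eta)$.

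> **Algorithm 1: Screening UCB.** Input: $T$ and $p$. The run is interrupted after $T$ pulls.
>
> 1. **Constant arms.** Take $M$ new arms in turn, and pull each until it returns a reward below $1$. If $n$ does not exist, go to step 5.
> 2. **Pilot.** Pull $M$ new arms $M$ times each, obtaining empirical means $\hat\mu_a$. Put $\hat\Delta_a=\max_b\hat\mu_b-\hat\mu_a$. Let $\hat\Delta$ be the smallest $\hat\Delta_a$ exceeding $2S^{-4}$, or $1$ if there is none. For $g\in\mathcal H_n$, let $\hat P^g$ be the law of the record when $g$ is applied to the stored rewards of a uniformly chosen pilot arm, and let $\hat r(g)=\frac1M\sum_a\hat\Delta_a\sum_{k<n}g_k([X_{a,1:k}])$.
> 3. **Plan.** Call $(g,L)\in\mathcal H_n\times\mathbb N$ admissible if $L\le B\log T$ and $L\,\Phi_g(\hat P^g)\ge(1+1/B)\log T$. Choose an admissible pair minimizing $L\hat r(g)$. If none exists, or if the minimum exceeds $10\log T/(p\hat\Delta)$, go to step 5.
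> 4. **Screen and test.** Screen $L$ new arms with $g$, and let $\tilde P$ be the empirical law of their records. If
> $$L\,\Phi_g(\tilde P)\ge\log T+S\log(L+1),\tag{3}$$
> run $\mathrm{UCB}(\eta)$ on the kept arms until the end, playing arbitrarily if none was kept. Otherwise go to step 5.
> 5. **Fallback.** Run $\mathrm{UCB}(1/2)$ on $\lceil2\log T/p\rceil$ new arms until the end.

**Theorem 1.** *Let $p\in(0,1)$. For every $\rho\in\mathfrak B_p$, Screening UCB satisfies*
$$\lim_{T\to\infty}\frac{\mathbb E_\rho R(T)}{\log T}=C(\rho,p).$$
*Moreover, for every $T\ge2$,*
$$\mathbb E_\rho R(T)\le c\,\frac{\ell(\Delta)^2\log T}{p\Delta}.\tag{4}$$

The proof is in Appendix A.1.

**Remark 1.** The algorithm shows that the constant is attainable, but it is not a practical method. Steps 2–4 run only for extremely large $T$, the planning is an exhaustive search, and we claim no rate of convergence. Inequality (4) shows that the finite-time guarantee of [8] is retained, with $\log(1/\Delta)$ reduced to a squared iterated logarithm.

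### 2.2 Lower bound

The lower bound of [8] exhibits one hard reservoir for each $p$ and $\Delta$. The next theorem, proved in Appendix A.2, applies to each reservoir.

**Theorem 2.** *If an algorithm is consistent on $\mathfrak B_p$, then for every $\rho\in\mathfrak B_p$,*
$$\liminf_{T\to\infty}\frac{\mathbb E_\rho R(T)}{\log T}\ge C(\rho,p).$$

The algorithm may compare arms, return to old ones and choose adaptively how many to draw. To first order, this gains nothing over the best single rule applied independently to each arm.

### 2.3 Impossibility of adapting to $p^*$

Theorem 3 of [8] shows that the optimal rate for one proportion of optimal arms forces polynomial regret on some reservoir with a smaller proportion. Theorem 2 implies that ignorance of the proportion has a cost on every non-degenerate reservoir. The proof is in Appendix A.3.

**Corollary 3.** *If an algorithm is consistent on $\mathfrak B_p$ for all $p\in(0,1)$, then $\mathbb E_\rho R(T)/\log T\to\infty$ for every $\rho$ with $0<p^*<1$, $\Delta>0$ and $\mu^*<1$.*

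## 3 The value of the constant

Throughout this section, $\rho\in\mathfrak B_p$ has $\mu^*<1$ and $p^*<1$. For $k\ge0$ put
$$w_k=2^k\rho\big(2^{-k-1}<\Delta_\nu\le2^{-k}\big),\qquad W=\sum_kw_k,\qquad H(\rho)=\sum_{k:\,w_k>0}w_k\log\frac{eW}{w_k}.$$
If the sub-optimal types have probabilities $p_j$ and gaps $\Delta_j$, then $W$ is within a factor $2$ of $\sum_jp_j/\Delta_j$. The ratio $H/W$ is one plus the entropy of $(w_k/W)_k$. The proofs for this section are in Appendix B.

### 3.1 Upper bound

**Theorem 4.** *We have*
$$C(\rho,p)\le\min\Big\{(1+2\sqrt\Delta)^2\,\frac{1-p^*}{2p\Delta},\ \frac{5H(\rho)}p\Big\}.$$

The second term can be far smaller than the first. Suppose that a proportion $\Delta$ of the arms has gap $\Delta$, and that all other sub-optimal arms have gap $1/4$. Then $C(\rho,p)\le c/p$, however small $\Delta$ is.

### 3.2 Lower bound

For the following reservoirs we solve (1) exactly.

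**Theorem 5.** *Let $p\le p^*\le1/4$ and $\Delta\in(0,1)$. Let $\rho$ put mass $p^*$ on $\mathrm{Ber}(\frac{1+\Delta}2)$ and mass $1-p^*$ on $\mathrm{Ber}(\frac{1-\Delta}2)$. Then*
$$C(\rho,p)=(1-p^*)\Big/\log\frac{1+\Delta}{1+\Delta-2p\Delta}\ \ge\ \frac{1-p^*}{2p\Delta}.$$

Taking $p^*=p$ and using Theorem 4 gives (2). The entropy bound also has a converse.

**Theorem 6.** *Suppose that the arms of $\rho$ are Bernoulli with means in $[1/4,3/4]$. Let $q=\rho(\Delta_\nu\le2\Delta)-p$, which is positive. Then*
$$C(\rho,p)\ge\frac{c\,H(\rho)}{p\log(2+p/q)}.$$

For these reservoirs, $C(\rho,p)$ is therefore of order $H(\rho)/p$ whenever $q\ge p$. This holds if $p^*\ge2p$, or if the second-best type has probability at least $p$.

**Remark 2.** The case $q\ll p$ involves types much rarer than the optimal one, which [8] expected to be the difficult situation. Theorems 1 and 2 remain exact there. The logarithm in Theorem 6 cannot be removed in general, as an example at the end of Appendix B shows.

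## 4 Conclusion and open questions

The optimal coefficient of $\log T$ on $\mathfrak B_p$ is the smallest cost per unit of information of a rule applied to one arm. A single algorithm attains it on all reservoirs.

We do not know whether a computationally efficient algorithm, or one that does not use $T$, can attain it. The size of the second-order term is also open. Finally, when $q\ll p$, a logarithmic factor separates our explicit estimates of (1).

## A Cumulative regret proofs

For $k\le\infty$, let $P_{\rho,k}=\int\nu^{\otimes k}\rho(d\nu)$, and put $h_\infty=\lim_k h_k$. The record of a rule lies in the disjoint union $\mathcal Z=\bigsqcup_{1\le k\le\infty}[0,1]^k$, and
$$P^h_\rho=(h_{k-1}-h_k)P_{\rho,k}\ \text{ on }[0,1]^k\ (k<\infty),\qquad P^h_\rho=h_\infty P_{\rho,\infty}\ \text{ on }[0,1]^\infty.\tag{5}$$
This expression is linear in $\rho$, and we use it for all finite measures $\rho$. For $\kappa=(m,\alpha,\beta)\in\mathcal K$ we put
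$$Q^h_\kappa=p\,\mathbf 1\{\tau<\infty\}P^h_\alpha+(1-p)P^h_\beta .$$
Lemmas 4–9 are stated and proved in Appendix C.

### A.1 Upper bound

Call an optimal arm *reliable* if the rewards that $\mathrm{UCB}(\eta)$ would receive from it satisfy $\hat\mu_{a,N}+b_\eta(N)\ge\mu^*$ for all $N\ge1$. We use three lemmas, proved after the theorem.

**Lemma 1.** *For any fixed $(g,L)$ and $\rho\in\mathfrak B_p$, the probability that (3) holds and no kept arm is reliable is at most $1/T$.*

**Lemma 2.** *We have $\Phi_g\le2\log S$. If $\|P-P'\|_\infty\le S^{-4}$, then $|\Phi_g(P)-\Phi_g(P')|\le2/S$.*

**Lemma 3.** *Let $\mu^*<1$ and $C'>C(\rho,p)$. There are $\lambda>0$ and $g^n\in\mathcal H_n$ such that*
$$\lambda\lim_{n}r(g^n)<C',\qquad\lambda\liminf_{n}\Phi_{g^n}(P_\rho^{g^n})>1.$$

**Proof of Theorem 1.**

**Step 1: Accuracy of the pilot.** Let $\mathcal G$ be the event on which the following hold.

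- The pilot contains an optimal arm.
- Each $\hat\mu_a$ is within $S^{-4}$ of the mean of arm $a$.
- For all $0\le k\le n$ and $y\in G_n^k$, the pilot averages of $\mathbf 1\{[X_{a,1:k}]=y\}$ and $\Delta_a\mathbf 1\{[X_{a,1:k}]=y\}$ are within $S^{-4}$ of their expectations.

There are at most $S$ sequences $y$, and $MS^{-8}\ge M^{1/9}$. By Hoeffding's inequality,
$$\mathbb P(\mathcal G^c)\le e^{-pM}+2(M+2S)e^{-2M^{1/9}}\le\frac c{pM}.$$

On $\mathcal G$ we have $|\hat\Delta_a-\Delta_a|\le2S^{-4}$. An arm with $\hat\Delta_a>2S^{-4}$ is then sub-optimal and satisfies $\Delta\le\Delta_a\le2\hat\Delta_a$. Also, for every $g$, we have $\|\hat P^g-P^g_\rho\|_\infty\le S^{-4}$ and $|\hat r(g)-r(g)|\le S^{-3}+2nS^{-4}$. With Lemma 2, this gives on $\mathcal G$, for all $g\in\mathcal H_n$,
$$\hat\Delta\ge\Delta/2,\qquad|\hat r(g)-r(g)|\le1/S,\qquad|\Phi_g(\hat P^g)-\Phi_g(P^g_\rho)|\le2/S.\tag{6}$$

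**Step 2: Decomposition of the regret.** In step 1 of the algorithm, an arm $\nu\ne\delta_1$ is pulled $1/\nu([0,1))\le1/(1-\mu_\nu)$ times on average. That step therefore has expected regret at most $M$. The later steps use new arms, so we may bound their regret as though step 1 had ended. We may also let the pilot and the screening finish even if round $T$ is reached.

Write $\ell_\eta(x)=\log(1/\eta)+\ell(x)$. By Lemma 4, the fallback has no reliable arm with probability at most $(1-p/2)^{2\log T/p}\le1/T$. If it is run, its expected regret is thus at most $c\,\ell(\Delta)\log T/(p\Delta)$.

Let $\mathcal E$ be the event that screening is run, and $\mathcal F$ the event that the fallback is run. With $V$ as in Lemma 4, let $v(g)=\mathbb E_\rho[\Delta_\nu V\mathbf 1\{\text{kept}\}]$. Applying Lemma 1 conditionally on the pilot gives
$$\mathbb ER(T)\le M+M^2+1+\mathbb E[\mathbf 1_{\mathcal E}L\,r(g)]+\mathbb E[\mathbf 1_{\mathcal E}L\,v(g)]+\mathbb P(\mathcal F)\,\frac{c\,\ell(\Delta)\log T}{p\Delta}.\tag{7}$$

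Given $\nu$, the variable $V$ is independent of the record. Moreover $r(g)\ge n\,\mathbb E_\rho[\Delta_\nu\mathbf 1\{\text{kept}\}]$. Lemma 4 therefore yields
$$v(g)\le c\,\ell_\eta(\Delta)\min\Big\{\frac1\Delta,\ \frac{r(g)}{n\Delta^2}\Big\}.\tag{8}$$
Finally, $L\,r(g)\le nB\log T$ and $nB\le S\le M^{1/9}$, so
$$\mathbb E[\mathbf 1_{\mathcal E\cap\mathcal G^c}L\,r(g)]\le\frac{c\log T}{p\,M^{8/9}}.\tag{9}$$

**Step 3: The finite-time bound.** If $n$ does not exist, (4) follows from the bound on the fallback. Otherwise, on $\mathcal E\cap\mathcal G$, the last condition of the planning step and (6) give $L\,r(g)\le20\log T/(p\Delta)+\log T$. With (9), we get $\mathbb E[\mathbf 1_{\mathcal E}L\,r(g)]\le c\log T/(p\Delta)$.

If $\Delta\ge n^{-1/3}$, then $\ell_\eta(\Delta)/(n\Delta^2)\le c$, so $v(g)\le c\,r(g)$ by (8). If $\Delta<n^{-1/3}$, then $B\le3\ell(\Delta)$ and $\ell_\eta(\Delta)\le7\ell(\Delta)$, so $L\,v(g)\le c\,\ell(\Delta)^2\log T/\Delta$. In both cases (7) gives (4).

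**Step 4: The limit.** If $\mu^*=1$, step 1 of the algorithm ends with probability at most $(1-p)^M$. The regret is then at most $M+(1-p)^MO(\log T)=o(\log T)$.

Let $\mu^*<1$. By Theorem 4 we can fix $C'$ with $C(\rho,p)<C'<5/(p\Delta)$. Take $\lambda$ and $g^n$ from Lemma 3. As $T\to\infty$, we have $n,B\to\infty$ and $B^2/S\to0$. For large $T$, by (6), the pair $(g^n,\lceil\lambda\log T\rceil)$ is admissible on $\mathcal G$ and has estimated cost at most $C'\log T$. Hence on $\mathcal G$ the chosen pair satisfies
$$L\hat r(g)\le C'\log T,\qquad L\,r(g)\le(C'+B/S)\log T.\tag{10}$$
By (9), $\mathbb E[\mathbf 1_{\mathcal E}L\,r(g)]\le(C'+o(1))\log T$. By (8), $\mathbb E[\mathbf 1_{\mathcal E}L\,v(g)]=o(\log T)$.

It remains to show that $\mathbb P(\mathcal F)\to0$. First, $\hat\Delta\le2\Delta$ with probability tending to one. This is trivial if $p^*=1$. Otherwise, with probability tending to one, $\mathcal G$ holds and the pilot contains an arm with gap in $[\Delta,3\Delta/2]$. By (10) and the choice of $C'$, it follows that $\mathbb P(\mathcal E\cap\mathcal G)\to1$.

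Next, admissibility and Lemma 2 give $L\ge\log T/(2\log S)\ge M$ for large $T$. So $\|\tilde P-P^g_\rho\|_\infty\le S^{-4}$ except with conditional probability at most $2Se^{-2M^{1/9}}$. When this holds on $\mathcal E\cap\mathcal G$, Lemma 2 and (6) give
$$L\,\Phi_g(\tilde P)\ge\Big(1+\frac1B-\frac{4B}S\Big)\log T\ge\log T+S\log(L+1)$$
for large $T$, because $S\le M^{1/9}$ and $L\le B\log T$. Thus the test passes with probability tending to one.

Now (7) gives $\limsup\mathbb ER(T)/\log T\le C'$, and we let $C'\downarrow C(\rho,p)$. The algorithm is consistent by (4), so Theorem 2 gives the matching lower limit. ∎

**Proof of Lemma 1.** Write $\kappa_\rho=(\mu^*,\alpha,\beta)$. An arm drawn from $\alpha$ is optimal. Given its distribution and its record, it is unreliable with probability at most $\eta$, by Lemma 4. So the probability that an arm has record $z$ and is not both kept and reliable is at most $\bar Q^g_{\kappa_\rho}(z)$.

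We now use the method of types. At most $\prod_zP(z)^{-LP(z)}$ sequences of $L$ records have a given empirical law $P$. By independence of the arms,
$$\mathbb P(\tilde P=P,\text{ no kept arm is reliable})\le e^{-L\,\mathrm{KL}(P,\bar Q^g_{\kappa_\rho})}\le e^{-L\Phi_g(P)}.$$
If $P$ satisfies (3), this is at most $T^{-1}(L+1)^{-S}$. There are at most $(L+1)^S$ empirical laws. ∎

**Proof of Lemma 2.** Since $S^{-2}\le\bar Q^g_\kappa\le2$, we have $|\log\bar Q_\kappa^g|\le2\log S$, which gives the first claim. For $x,y\in[0,1]$ with $t=|x-y|\le1/2$, we have $|x\log x-y\log y|\le t\log(1/t)\le\sqrt t$. So, uniformly in $\kappa$, the two divergences differ by at most $S(S^{-2}+2S^{-4}\log S)\le2/S$. ∎

**Proof of Lemma 3.** By Lemma 8 there is a regular rule $h$ with $r(h)<C'I(h)$. Choose $\lambda$ with $\lambda I(h)>1$ and $\lambda r(h)<C'$. For $y\in G_n^k$, set $g^n_k(y)=[h_k(y)]$. The functions of a regular rule share a modulus of continuity for the sup norm, so
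$$\max_{k\le n}\ \sup_x\big|g^n_k([x])-h_k(x)\big|\to0.\tag{11}$$

*The cost.* For $k>k_0$, the quantity $g^n_k([X_{1:k}])$ vanishes unless the average of $X_{1:k}$ exceeds $\mu^*-\Delta/2$. For a sub-optimal arm this has probability at most $e^{-k\Delta^2/2}$. Dominated convergence gives $r(g^n)\to r(h)$.

*The information.* Put $P_n=P_\rho^{g^n}$. Choose $\kappa_n$ such that $Q_n=\bar Q^{g^n}_{\kappa_n}$ satisfies $\mathrm{KL}(P_n,Q_n)\le\Phi_{g^n}(P_n)+1/n$. It suffices to prove $\liminf\mathrm{KL}(P_n,Q_n)\ge I(h)$.

Give $\mathcal Z$ the disjoint union topology, with the product topology on each piece. Its one-point compactification $\mathcal Z\cup\{\partial\}$ is compact and metrizable, and each piece is open and closed in it. Embed $\mathcal Z_n$ by sending a discarded record of length $k$ to itself in $[0,1]^k$, and a kept record, padded with zeros, to $[0,1]^\infty$. The embedding is injective, so it preserves divergences.

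Pass to a subsequence that realizes the lower limit and along which $\kappa_n\to\kappa=(m,\alpha,\beta)$, $P_n\to P$ and $Q_n\to Q$. This is possible because $Q_n$ has mass at most $2$.

By (11), $P_n$ converges to $P_\rho^h$ on each piece. As $P^h_\rho$ has mass one, $P=P_\rho^h$ and $P(\partial)=0$.

In $Q_n$, the terms containing $\eta$ or $S^{-2}$ have total mass at most $\eta+1/S\to0$. The maps $\rho'\mapsto P_{\rho',k}$ are weakly continuous for all $k\le\infty$. With (11), this shows that $Q=Q^h_\kappa$ on each finite piece.

On $[0,1]^\infty$, use $g^n_n\le g^n_k$ for a fixed $k$ and test against non-negative continuous functions. This gives $Q\le(1-p)h_kP_{\beta,\infty}$ there. Letting $k\to\infty$, we obtain $Q\le Q^h_\kappa$ on all of $\mathcal Z$.

By the Donsker–Varadhan formula, $\mathrm{KL}(P,Q)$ is the supremum of $\int f\,dP-\log\int e^fdQ$ over continuous $f$. It is therefore jointly lower semicontinuous. Using Lemma 7 for the last inequality,
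$$\liminf\mathrm{KL}(P_n,Q_n)\ge\mathrm{KL}(P^h_\rho,Q)\ge\mathrm{KL}(P^h_\rho,Q^h_\kappa)\ge I(h).\qquad∎$$

### A.2 Lower bound

**Proof of Theorem 2.** If $\mu^*=1$, then $C(\rho,p)=0$ by definition. If $\mu^*<1$ and $p^*=1$, the rule that never stops has $r=0$, and $I>0$ by (15) below, so again $C(\rho,p)=0$. We may thus assume that $\mu^*<1$ and $p^*<1$, and that $\mathbb E_\rho R(T)/\log T$ tends to a finite limit $C_0$ along a sequence of horizons. We must show that $C_0\ge C(\rho,p)$.

**Step 1: Change of measure.** Let $\rho'\in\mathrm{Alt}(\rho)$ and $\gamma=\mu^*(\rho')-\mu^*$. Write $\mathbb P^T_\rho$ for the law of the history, including the learner's random seed. Let $E$ be the event that the total reward is at most $T(\mu^*+\gamma/2)$.

The total reward minus the sum of the means of the pulled arms is centred, with variance at most $T/4$. By Chebyshev's and Markov's inequalities and consistency,
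$$\mathbb P^T_\rho(E^c)\le\frac1{T\gamma^2},\qquad\mathbb P^T_{\rho'}(E)\le\frac{4\,\mathbb E_{\rho'}R(T)}{T\gamma}+\frac4{T\gamma^2}\le T^{-1+o(1)}.$$
Data processing and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ give
$$\mathrm{KL}(\mathbb P^T_\rho,\mathbb P^T_{\rho'})\ge(1-o(1))\log T.\tag{12}$$

**Step 2: Reduction to one arm.** The event $\{N_a>k\}$ is determined by $X_{a,1:k}$, the seed and the rewards of the other arms. Integrating out the last two under $\rho$, define
$$f^T_k(x)=\frac1{\log T}\sum_{a\le T}\mathbb P_\rho(N_a>k\mid X_{a,1:k}=x).$$
These functions are non-negative and non-increasing in $k$. Since the arms are independent,
$$\frac{\mathbb E_\rho R(T)}{\log T}=\sum_{k\ge0}\mathbb E_\rho[\Delta_\nu f^T_k].\tag{13}$$

Call an alternative $\rho'$ *dominating* if $\rho'\ge\theta\rho$ for some $\theta>0$. For such an alternative, let $\Lambda_k$ and $d_k$ be as in Lemma 5. By independence of the arms, the log-likelihood ratio of the history is $\sum_a\Lambda_{N_a}(X_{a,1:N_a})$. Given $X_{a,1:k}$, the event $\{N_a>k\}$ is independent of $X_{a,k+1}$. Summing the expected increments gives
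$$\frac{\mathrm{KL}(\mathbb P^T_\rho,\mathbb P^T_{\rho'})}{\log T}=\sum_{k\ge0}\mathbb E_\rho[d_kf^T_k].\tag{14}$$

**Step 3: A limiting rule.** We have $\mathbb E_\rho\Delta_\nu>0$, so the term $k=0$ of (13) shows that the numbers $f_0^T$ are bounded along our sequence. Hence all the $f^T_k$ are uniformly bounded.

By a diagonal argument, along a subsequence, $f_k^T\to f_k$ weak-$*$ in $L^\infty(P_{\rho,k})$ for every $k$. This subsequence does not depend on $\rho'$. The inequalities $0\le f_{k+1}\le f_k$ hold almost surely, and they hold everywhere after replacing $f_k$ by $\min_{j\le k}f_j^+$.

Fatou's lemma in (13) gives $\sum_k\mathbb E_\rho[\Delta_\nu f_k]\le C_0$. Since $\sum_k\mathbb E_\rho d_k<\infty$, dominated convergence applies to (14). With (12), it gives $\sum_k\mathbb E_\rho[d_kf_k]\ge1$ for every dominating alternative. Such alternatives exist by Lemma 6, so $f_0>0$.

The rule $h_k=f_k/f_0$ therefore has $r(h)\le C_0/f_0$. By Lemmas 5 and 6, it has $I(h)\ge1/f_0$. Hence $C(\rho,p)\le C_0$. ∎

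### A.3 Impossibility of adapting to $p^*$

**Proof of Corollary 3.** Every rule has $r(h)\ge\mathbb E_\rho\Delta_\nu>0$, and $I(h)\le\log\frac1{1-p}$ by Lemma 6. So $C(\rho,p)\ge\mathbb E_\rho\Delta_\nu/\log\frac1{1-p}$ for all $p\le p^*$. Apply Theorem 2 and let $p\to0$. ∎

## B Proofs for the value of the constant

### B.1 Upper bound

Suppose that a rule satisfies $\mathbb P_\nu(\tau=\infty)\ge s$ whenever $\mu_\nu>\mu^*$. Consider the infinite records whose averages converge to a limit above $\mu^*$. They have probability zero under $\rho$, and at least $ps$ under any alternative. By data processing,
$$I(h)\ge-\log(1-ps)\ge ps.\tag{15}$$

**Proof of Theorem 4.** We use the stopping times $\sigma(a,b)$ of Lemma 9.

First take $\tau=\sigma\big(\Delta/2,1/(2\sqrt\Delta)\big)$. Then (15) holds with
$$s=1-e^{-2\sqrt\Delta}\ge\frac{2\sqrt\Delta}{1+2\sqrt\Delta},$$
and $r\le(1-p^*)(1+2\sqrt\Delta)/\sqrt\Delta$. This gives the first bound.

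Next, for $w_k>0$ put $\lambda_k=\log(eW/w_k)\ge1$, and take $\tau=\min_k\sigma(2^{-k-2},2^{k-1}\lambda_k)$. An arm with mean at least $\mu^*$ is discarded with probability at most $\sum_ke^{-\lambda_k}=1/e$. An arm with gap in $(2^{-k-1},2^{-k}]$ has $\Delta_\nu\mathbb E_\nu\tau\le2^k\lambda_k+2\le3\cdot2^k\lambda_k$. So $r\le3H$ and $I\ge p(1-1/e)$, which gives the second bound. ∎

### B.2 Lower bound

**Proof of Theorem 5.** Write $\nu_\pm=\mathrm{Ber}(\frac{1\pm\Delta}2)$, and put
$$\theta=\frac{1-\Delta}{1+\Delta},\qquad s=1-\theta,\qquad\xi=-\log(1-ps).$$
The claim is that $C(\rho,p)=(1-p^*)/\xi$. The inequality in the statement then follows from $\xi\le ps/(1-ps)\le2p\Delta$.

**Step 1: A rule attaining the value.** Replace each reward $X$ by an independent $\mathrm{Ber}(X)$ variable, and stop when the zeros outnumber the ones. Let $h_k$ be the conditional probability of not having stopped by time $k$. By the gambler's ruin formulas, an arm with mean above $\mu^*$ survives with probability at least $s$, and $\mathbb E_{\nu_-}\tau=1/\Delta$. So $r=1-p^*$, and $I\ge\xi$ by (15).

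**Step 2: The information of an arbitrary rule.** Let $r(h)<\infty$, so that $\mathbb E_{\nu_-}\tau<\infty$. Let $D$ be the number of zeros minus the number of ones at time $\tau$. On finite records, the likelihood ratio of $\nu_+$ to $\nu_-$ is $\theta^D$. Hence $\mathbb P_{\nu_+}(\tau=\infty)=1-\mathbb E_{\nu_-}\theta^D$. Wald's identity gives $\mathbb E_{\nu_-}D=r(h)/(1-p^*)$.

Put $\tilde p=p+p^*(1-ps)$, which lies in $[p^*,1/2]$. Apply Lemma 7 with $m=\mu^*$, $\alpha=\delta_{\nu_+}$ and $(1-p)\beta=(\tilde p-p)\delta_{\nu_+}+(1-\tilde p)\delta_{\nu_-}$. On infinite records the density $dP^h_\rho/dQ^h_\kappa$ is $p^*/(\tilde p-p)=e^\xi$. We obtain $I(h)\le\mathbb E_{\nu_-}F(\theta^D)$, where
$$F(t)=A\log\frac A{\tilde A}+p^*\xi(1-t),\qquad A=p^*t+1-p^*,\qquad\tilde A=\tilde pt+1-\tilde p.$$

Clearly $F(1)=0$. At $t=\theta$ we have $A=1-p^*s$ and $\tilde A=(1-ps)A$, so $F(\theta)=\xi$. Step 3 shows that $u\mapsto F(e^u)$ is concave. It follows that $F(\theta^j)\le\xi j$ for every integer $j$. Hence $I(h)\le\xi\,r(h)/(1-p^*)$, as required.

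**Step 3: Concavity.** We need $F'+tF''\le0$. Let $y=\tilde pA/(p^*\tilde A)$, which is at least $1$ because $\tilde p\ge p^*$. Differentiation gives
$$\frac{F'(t)+tF''(t)}{p^*}=\frac{\tilde pt}{\tilde A}\cdot\frac{(y-1)^2}y-(y-1-\log y)-\log\frac{\tilde p}{p^*}-\xi.$$
If $t\le1$, then $\tilde pt/\tilde A\le\tilde p\le1/2$. The expression is then non-positive, because $y-1-\log y\ge(y-1)^2/(2y)$ for $y\ge1$.

If $t\ge1$, then $y\le\tilde p/p^*$. Since $\tilde pt/\tilde A\le1$, the expression is at most $1/y-1+\log(yp^*/\tilde p)\le0$. ∎

**Proof of Theorem 6.** We identify a Bernoulli arm with its mean $x$, and write $P^h_x$ for the law of its record. We use $\mathrm{kl}(x,y)\le10(x-y)^2$ for $y\in[1/4,7/8]$. Let $K$ be the largest $k$ with $w_k>0$, so that $\Delta\le2^{-K}$. Fix a rule with $r(h)<\infty$, and put
$$N=4^K,\qquad\phi=\mathbb E_{\mu^*}[\tau\wedge N]/N\in(0,1].$$
The theorem follows from the two bounds $I(h)\le cp\phi\log(2+p/q)$ and $r(h)\ge c\phi H$.

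**Step 1: The information.** Let $\mathrm{He}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(P,Q)$. Take $x\in[1/4,7/8]$ with $|x-\mu^*|\le2\Delta$.

Suppose we observe only the first $\tau\wedge N$ rewards and whether $\tau>N$. The divergence between the laws of this observation under $\mu^*$ and $x$ is $\mathbb E_{\mu^*}[\tau\wedge N]\,\mathrm{kl}(\mu^*,x)\le40\phi$. Since $\mathbb P_{\mu^*}(\tau>N)\le\phi$, data processing for $\mathrm{He}$ gives $\mathbb P_x(\tau>N)\le(\sqrt\phi+\sqrt{40\phi})^2\le82\phi$. Records longer than $N$ contribute at most the sum of these two probabilities to $\mathrm{He}^2$. Thus $\mathrm{He}^2(P^h_{\mu^*},P^h_x)\le123\phi$.

Put $x'=\mu^*+\Delta/4\le7/8$. The triangle inequality gives $\mathrm{He}^2(P^h_x,P^h_{x'})\le492\phi$ for all $x$ as above.

The elementary bound $t\log t-t+1\le c(1+\log^+t)(\sqrt t-1)^2$ and the convexity of $\mathrm{He}^2$ give, for $\theta\in(0,1)$,
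$$\mathrm{KL}\big(P,\theta P+(1-\theta)Q\big)\le c\log(e/\theta)\,\mathrm{He}^2(P,Q).$$

Let $\gamma$ be $\rho$ conditioned on $\{\Delta_\nu\le2\Delta\}$, and put $q'=\min(p,q)$ and $\theta=q'/(p+q')$. Then $\rho\ge(p+q')\gamma$. The reservoir $\rho'=\rho-p\gamma+p\delta_{x'}$ is an alternative. It is obtained by replacing the component $(p+q')\gamma$ of $\rho$ by $(p+q')(\theta\gamma+(1-\theta)\delta_{x'})$. By joint convexity of the divergence,
$$I(h)\le(p+q')\int\mathrm{KL}\big(P_x^h,\theta P^h_x+(1-\theta)P^h_{x'}\big)\,\gamma(dx)\le cp\phi\log(2+p/q).$$

**Step 2: Repeating the rule.** Let $J=\lceil16/\phi\rceil\le17/\phi$. Run the rule $J$ times in succession on one arm, each time with fresh rewards and a fresh $U$. Let $\sigma$ be the total number of pulls. It has the law of a sum of $J$ independent copies $\tau_i$ of $\tau$.

Under $\mu^*$, the variable $\sum_i(\tau_i\wedge N)/N$ has mean at least $16$, and its variance is at most its mean. Chebyshev's inequality gives $\mathbb P_{\mu^*}(\sigma\le N)\le16/225<1/8$.

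For each $k$ with $w_k>0$, choose a mean $x_k\in[1/4,3/4]$ with gap in $(2^{-k-1},2^{-k}]$ such that $\mathbb E_{x_k}\tau$ is at most its $\rho$-average over that range of gaps. With $u_k=4^{-k}\mathbb E_{x_k}\sigma<\infty$, we have
$$r(h)\ge\frac1{2J}\sum_kw_ku_k.\tag{16}$$

**Step 3: The entropy.** We use a change of measure over time windows, in the manner of [10, 7]. By Pinsker's inequality, the laws of the first $\lfloor4^k/320\rfloor$ rewards under $x_k$ and $\mu^*$ are within $1/8$ in total variation. So $\mathbb P_{x_k}(\sigma\le4^k/320)\le1/4$. With Markov's inequality, the event
$$E_k=\{4^k/320<\sigma\le4^{k+1}u_k\}$$
has $\mathbb P_{x_k}(E_k)\ge1/2$. In particular, $u_k\ge1/640$.

The divergence between the two experiments stopped at $\sigma$ is $\mathbb E_{x_k}[\sigma]\,\mathrm{kl}(x_k,\mu^*)\le10u_k$. Data processing therefore gives $\mathbb P_{\mu^*}(E_k)\ge\frac14e^{-20u_k}$.

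No $E_k$ occurs when $\sigma=\infty$, and otherwise
$$\sum_k\frac{\mathbf 1_{E_k}}{u_k}\le\sum_{k:\,4^k<320\sigma}\frac{4^{k+1}}\sigma\le1707.$$
Taking expectations under $\mu^*$ and using $1/u\ge e^{-u}$, we get $\sum_ke^{-21u_k}\le4\cdot1707\le e^9$. By Jensen's inequality,
$$\sum_k\frac{w_k}W\log\frac{We^{-21u_k}}{w_k}\le9.$$
Hence $H\le21\sum_kw_ku_k+10W\le6421\sum_kw_ku_k$. With (16), this gives $r(h)\ge c\phi H$. ∎

**The example for Remark 2.** Take two types and $p=p^*$, so that $q=1-p$. Use the second rule in the proof of Theorem 4, which has $r\le3H$. Infinite records with limiting average $\mu^*$ have probability at least $p(1-1/e)$ under $\rho$, and at most $q$ under any alternative. Thus $I\ge p(1-1/e)\log(1/q)-\log2$. For $p$ close to $1$ this gives $C(\rho,p)\le cH/\log(1/q)$, which matches Theorem 6.

## C Technical lemmas

We use Ville's inequality: a non-negative supermartingale started at $1$ ever reaches level $t$ with probability at most $1/t$. In Lemmas 5–9, $\rho\in\mathfrak B_p$ has $\mu^*<1$.

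**Lemma 4.** *Let $\eta\le1/2$. An optimal arm is reliable with probability at least $1-\eta$. For a sub-optimal arm $\nu$, let $V=\min\{N\ge1:\hat\mu_N+b_\eta(N)<\mu^*\}$. Then*
$$\mathbb E_\nu V\le c\,\frac{\log(1/\eta)+\ell(\Delta_\nu)}{\Delta_\nu^2}.$$
*If $\mathrm{UCB}(\eta)$ is given a reliable arm, it pulls this sub-optimal arm at most $V$ times.*

*Proof.* For $2^j\le N<2^{j+1}$, we have $Nb_\eta(N)\ge\sqrt{2^j(\log(1/\eta)+2\log(j+2))}$. By Hoeffding's maximal inequality, reliability fails in this range with probability at most $\eta/(j+2)^2$. Summing over $j\ge0$ gives the first claim.

For $N\ge c(\log(1/\eta)+\ell(\Delta_\nu))/\Delta_\nu^2$, we have $b_\eta(N)\le\Delta_\nu/2$, and hence $\mathbb P_\nu(V>N)\le e^{-N\Delta_\nu^2/2}$. Summing over $N$ gives the second claim. The last claim holds because the index of a reliable arm never falls below $\mu^*$. ∎

**Lemma 5.** *Let $\rho'\ge\theta\rho$ be a reservoir, with $\theta>0$. Put $\Lambda_k=\log\frac{dP_{\rho,k}}{dP_{\rho',k}}$ for $k\le\infty$, and $d_k=\mathbb E_\rho[\Lambda_{k+1}-\Lambda_k\mid X_{1:k}]$. Then*
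$$\mathbb E_\rho\sup_k\Lambda_k^2\le\log^2(1/\theta)+2,\qquad d_k\ge0,\qquad\sum_k\mathbb E_\rho d_k\le\log(1/\theta).$$
*For every rule, $\mathrm{KL}(P^h_\rho,P^h_{\rho'})=\mathbb E_\rho\Lambda_\tau=\sum_k\mathbb E_\rho[h_kd_k]$.*

*Proof.* We have $\Lambda_0=0$ and $\Lambda_k\le\log(1/\theta)$. Under $\rho'$, the process $e^{\Lambda_k}$ is a bounded martingale with limit $e^{\Lambda_\infty}$. So $\Lambda_k\to\Lambda_\infty$ almost surely under $\rho$ as well.

Under $\rho$, the process $e^{-\Lambda_k}$ is a non-negative supermartingale. Jensen's inequality gives $d_k\ge0$. Ville's inequality gives $\mathbb P_\rho(\inf_k\Lambda_k<-x)\le e^{-x}$, which proves the moment bound.

By (5), the log-likelihood ratio of the record is $\Lambda_\tau$. Also $\mathbb E_\rho\Lambda_{\tau\wedge j}=\sum_{k<j}\mathbb E_\rho[h_kd_k]$, and we let $j\to\infty$ by dominated convergence. Taking $h\equiv1$ bounds $\sum_k\mathbb E_\rho d_k$. ∎

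**Lemma 6.** *There is an alternative $\rho'\ge(1-p)\rho$, so that $I(h)\le\log\frac1{1-p}$ for every rule. Moreover, for every $\rho'\in\mathrm{Alt}(\rho)$ and $\theta\in(0,1)$, there is an alternative $\rho''\ge\theta(1-p)\rho$ such that, for all $h$,*
$$\mathrm{KL}(P^h_\rho,P^h_{\rho'})\ge\mathrm{KL}(P^h_\rho,P^h_{\rho''})+\log(1-\theta).$$

*Proof.* For the first claim, add to $(1-p)\rho$ a mass $p$ on the arm that always returns $1$.

For the second, let $\alpha$ be $\rho'$ conditioned on its optimal arms, and put $\rho''=(1-\theta)\rho'+\theta(p\alpha+(1-p)\rho)$. This reservoir has mass at least $p$ at the mean $\mu^*(\rho')$, and it has a positive gap. The inequality follows from $\rho''\ge(1-\theta)\rho'$. ∎

**Lemma 7.** *If $r(h)<\infty$, then $\mathrm{KL}(P^h_\rho,Q^h_\kappa)\ge I(h)$ for every $\kappa=(m,\alpha,\beta)\in\mathcal K$.*

*Proof.* **First case: $m\ge\mu^*$.** Replacing $\beta$ by $(1-\theta)\beta+\theta\rho$ keeps the triple in $\mathcal K$ and increases the divergence by at most $-\log(1-\theta)$. Since $\theta$ can be arbitrarily small, we may assume that $\beta\ge\theta\rho$ for some $\theta>0$.

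Let $\beta^-$ and $\beta^+$ be the restrictions of $\beta$ to $\{\mu_\nu\le\mu^*\}$ and $\{\mu_\nu>\mu^*\}$. For $\epsilon\in(0,1)$, let $\alpha_\epsilon$ be the image of $\alpha$ under $\nu\mapsto(1-\epsilon)\nu+\epsilon\delta_1$. Let $\beta^+_\epsilon$ be the image of $\beta^+$ under $\nu\mapsto(1-\epsilon)\nu+\epsilon\delta_0$. Put
$$\rho_\epsilon=p\alpha_\epsilon+(1-p)(\beta^-+\beta^+_\epsilon).$$
This reservoir has mass $p$ at the mean $(1-\epsilon)m+\epsilon>\mu^*$. Its other means are at most $\max\{\mu^*,(1-\epsilon)m\}$. So $\rho_\epsilon\in\mathrm{Alt}(\rho)$.

With the convention $(1-\epsilon)^\infty=0$, formula (5) gives
$$P^h_{\rho_\epsilon}\ \ge\ Q_\epsilon:=(1-p)P^h_{\beta^-}+(1-\epsilon)^\tau\big(pP^h_\alpha+(1-p)P^h_{\beta^+}\big).$$
Let $q_\epsilon$ be the density of the absolutely continuous part of $Q_\epsilon$ with respect to $P_\rho^h$. Then $I(h)\le-\int\log q_\epsilon\,dP_\rho^h$, and $q_\epsilon\ge(1-p)\theta$.

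As $\epsilon\downarrow0$, the measure $Q_\epsilon$ increases to $Q^h_\kappa-(1-p)\mathbf 1\{\tau=\infty\}P^h_{\beta^+}$. The subtracted measure is singular with respect to $P^h_\rho$, by the law of large numbers. Monotone convergence gives $I(h)\le\mathrm{KL}(P^h_\rho,Q^h_\kappa)$.

**Second case: $m<\mu^*$.** If $\mathbb P_\rho(\tau=\infty)=0$, then $Q^h_{\kappa_\rho}=P^h_\rho$, and the first case gives $I(h)=0$. The claim then holds because $Q^h_\kappa$ has mass at most one.

Otherwise, since $r(h)<\infty$, almost every infinite record under $\rho$ comes from an optimal arm and has limiting average $\mu^*$. Such records are null for $Q^h_\kappa$, so the divergence is infinite. ∎

For the next lemma, let $\psi$ equal $0$ on $(-\infty,\mu^*-\Delta/2]$, equal $1$ on $[\mu^*-\Delta/4,\infty)$, and be affine in between. Write $\bar x_k$ for the average of $x_{1:k}$. A rule is *regular* if $h_k=\min_{1\le j\le k}f_j$, where, for some $k_0$, the functions $f_j:[0,1]^j\to[0,1]$ are continuous for $j\le k_0$ and equal $\psi(\bar x_j)$ for $j>k_0$.

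**Lemma 8.** *The infimum in (1) is unchanged if it is restricted to regular rules.*

*Proof.* Let $r(h)<\infty$, $I(h)>0$ and $\epsilon>0$. Choose $k_0$ so large that each of
$$\mathbb P_\rho(k_0<\tau<\infty),\qquad\mathbb P_\rho\Big(\Delta_\nu=0,\ \inf_{k>k_0}\bar X_k<\mu^*-\frac\Delta4\Big),\qquad\sum_{k>k_0}e^{-k\Delta^2/2}$$
is at most $\epsilon$. Continuous functions are dense in $L^1(P_{\rho,k})$, so there are continuous $[0,1]$-valued $f_k$ with $\sum_{k=1}^{k_0}\mathbb E_\rho|f_k-h_k|\le\epsilon$. Let $h'$ be the resulting regular rule. By Hoeffding's inequality, $r(h')\le r(h)+2\epsilon$.

Define $\tau$ and $\tau'$ with the same $U$. Outside an event of probability at most $\epsilon$, the variable $U$ does not separate $f_k$ from $h_k$ for any $k\le k_0$. Then either $\tau=\tau'\le k_0$, or both exceed $k_0$. In the latter case, outside the first two events displayed above, we have $\tau=\infty$, the arm is almost surely optimal, and $\tau'=\infty$. So $\mathbb P_\rho(\tau\ne\tau')\le3\epsilon$.

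Fix $\theta\in(0,1)$. By Lemma 5 and the Cauchy–Schwarz inequality, $|\mathbb E_\rho\Lambda_\tau-\mathbb E_\rho\Lambda_{\tau'}|\le c_{\theta,p}\sqrt\epsilon$ uniformly over alternatives $\rho''\ge\theta(1-p)\rho$, where $c_{\theta,p}$ depends only on $\theta$ and $p$. Lemma 6 then gives
$$I(h')\ge I(h)-c_{\theta,p}\sqrt\epsilon+\log(1-\theta).$$
Let $\epsilon\to0$, and then $\theta\to0$. ∎

**Lemma 9.** *For $a,b>0$, let $\sigma(a,b)=\inf\{t\ge1:\sum_{i\le t}(\mu^*-X_i)\ge at+b\}$. If $\mu_\nu\ge\mu^*$, then $\mathbb P_\nu(\sigma<\infty)\le e^{-8ab}$. If $\Delta_\nu\ge2a$, then $\Delta_\nu\mathbb E_\nu\sigma\le2(b+1)$.*

*Proof.* Let $Y_t=\sum_{i\le t}(\mu^*-X_i-a)$. In the first case, $e^{8aY_t}$ is a supermartingale by Hoeffding's lemma, and Ville's inequality applies. In the second case, the increments of $Y$ are at most $1$ and have mean at least $\Delta_\nu/2$. Optional stopping gives $\frac{\Delta_\nu}2\mathbb E_\nu[\sigma\wedge t]\le\mathbb E_\nu Y_{\sigma\wedge t}\le b+1$, and we let $t\to\infty$. ∎
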